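\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}
\newtheorem*{assume}{Assumption (LWE)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\hat h}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Cost of Sign Symmetry in Shallow ReLU Models:\\
Sharp Width Thresholds for Random Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons an efficient algorithm needs in order to fit a two-layer ReLU network with \emph{random} weights on Gaussian inputs. The target has $d$ inputs, $m$ outputs and $k$ hidden neurons, with $Cmd\log k\le k\le\mathrm{poly}(d)$. Assuming the hardness of Learning With Errors, we prove that: (a) reaching every inverse-polynomial loss in polynomial time takes asymptotically $\min(2m,d)$ extra neurons when both layers are trained, $\min(m,d)$ when biases are also available, and $d$ in the scalar model with unit second layer; (b) in the last model, with no extra neurons, the efficiently attainable loss lies between $1/(k\log^2k)$ and $O(d\log^3k/k)$. Thus a typical target is hard to fit at its own width, for every algorithm and every initialization, although it is easy to predict. The obstruction is the reversal of neurons that underlies the spurious minima analyzed by Arjevani and Field.
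\end{abstract}

\section{Introduction}

A network that is slightly wider than its target is often much easier to train than one of the same width. In student-teacher (ST) models, this has mostly been studied through the geometry of the loss. Safran and Shamir \cite{SS} found spurious minima for orthonormal ReLU targets and observed that one or two extra neurons make them rare. Arjevani and Field \cite{AF} used permutation symmetry to compute the Hessian spectrum along three infinite families of such minima, called types A, I and II. The loss decays like $1/k$ at type II and tends to a positive constant at the other two, yet the spectrum at type A is asymptotically that of the global minimum. They asked why stochastic gradient descent (SGD) from Xavier initialization favors the minima of small loss.

Results of this kind describe obstacles to local search. They leave open whether a better initialization, or a different algorithm, would make the extra neurons unnecessary. Known hardness results do not settle this for typical problems, because they use specially built targets or input distributions. For random two-layer targets on Gaussian inputs, tensor methods produce accurate predictors in polynomial time \cite{ATV}.

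In this paper, we show that extra neurons are necessary for random targets, and we determine their number. The target and the loss of a student $G$ are
\begin{equation}\label{eq:loss}
F_*(x)=\sum_{j=1}^k a_j\,\phi(v_j\cdot x),\qquad
\cL(G)=\tfrac12\,\E_{x\sim\cN(0,I_d)}\|G(x)-F_*(x)\|^2 .
\end{equation}
Here $\phi(z)=\max\{0,z\}$, and the rows $v_j$ of $V$ are independent $\cN(0,I_d/d)$ vectors. The columns $a_j$ of $A$ are independent and uniform in $\{\pm1\}^m$. When $m=1$ we also allow $A=\mathbf 1^\top$, as in \cite{AF}.

Our approach starts from the identity $\phi(z)-\phi(-z)=z$. Reversing the target neurons in a set $R$ changes $F_*$ only by subtracting the linear map
\begin{equation}\label{eq:X}
X_R=\sum_{j\in R}a_jv_j^\top .
\end{equation}
To leading order, the minima of types II, I and A are the target with one, all but one, and all of its neurons reversed. For an orthonormal target, a linear system reveals which neurons to turn back. We show that once $k$ exceeds $md$ by a logarithmic factor, this task is as hard as worst-case lattice problems. It stays hard until the student has almost enough spare neurons to represent the linear map separately.

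Section~\ref{sec:main} states the results and compares them with earlier work. Sections~\ref{sec:method} and~\ref{sec:lattice} describe the two halves of the argument. Complete proofs are in the appendix.

\section{Main results and related work}\label{sec:main}

Fix a constant $K$, let $d\to\infty$, and assume throughout that
\begin{equation}\label{eq:range}
C_0\,md\log k\le k\le d^K,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The label at $x$ is $F_*(x)$ plus independent $\cN(0,\tau^2I_m)$ noise, where $d^{-K}\le\tau\le1$. Probabilities include the choice of target, and \emph{negligible} means $d^{-\omega(1)}$.

Our algorithms use only Gaussian examples. Our lower bounds allow much more. An \emph{efficient learner} is any randomized $\mathrm{poly}(d)$-time algorithm that may query labels adaptively at points with $\|x\|\le d$. It is also given $A$ and the vectors
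\[
h_j=\eps_jv_j,\qquad j\in[k],
\]
where $\eps\in\{\pm1\}^k$ is uniformly random and hidden. This covers polynomially many steps of SGD from any efficiently computed initialization. The lower bounds assume the standard hardness of Learning With Errors (LWE), stated in Section~\ref{sec:lattice}. As usual, reals are carried to $\mathrm{poly}(d)$ bits and we suppress the exponentially small rounding errors.

\paragraph{Sharp width thresholds.}
We consider three classes of students with $n$ hidden neurons. Model F is that of \cite{SS,AF}. No bound is imposed on the student's weights.
\begin{center}
\begin{tabular}{lll}
\toprule
Model & Student & Threshold $s_*$\\
\midrule
F: fixed second layer ($m=1$, $A=\mathbf 1^\top$) & $\mathbf 1^\top\phi(Wx)$ & $d$\\
T: both layers trained & $C\phi(Wx)$ & $\min(2m,d)$\\
B: both layers and biases trained & $c_0+C\phi(Wx+b)$ & $\min(m,d)$\\
\bottomrule
\end{tabular}
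\end{center}

\begin{theorem}\label{thm:width}
The following hold in each of the three models.
\begin{enumerate}
\item Assume LWE and fix $\delta\in(0,1)$. Every efficient learner has negligible probability of returning a student with
\[
n\le k+(1-\delta)s_*\qquad\text{and}\qquad \cL\le k^{-200/\delta^2}.
\]
\item There is an algorithm which, given $\gamma>0$, runs in time $\mathrm{poly}(d,1/\gamma)$ and with probability at least $0.9$ returns a student with $n\le k+s_*$ and $\cL\le\gamma$.
\end{enumerate}
\end{theorem}

For fixed $m$, the choice $\delta=1/(2m)$ makes the thresholds in models T and B exact. For example, with one output and both layers trained, width $k+1$ is hard and width $k+2$ is easy. The barrier is purely computational: polynomially many examples and an exhaustive search over signs give any inverse-polynomial loss at width $k$.

\paragraph{The attainable loss at equal width.}
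Without spare neurons, hardness already sets in near the level $1/k$, which is the scale of the loss at type II minima.

\begin{theorem}\label{thm:loss}
Consider model F with $n=k$.
\begin{enumerate}
\item Assuming LWE, every efficient learner has negligible probability of reaching $\cL\le 1/(k\log^2k)$.
\item A polynomial-time algorithm reaches $\cL=O(d\log^3k/k)$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

For $k=d^K$, the optimal decay exponent therefore lies between $1-1/K$ and $1$. The difficulty is not caused by a degenerate global minimum: the curvature there is bounded below independently of $d$ (Remark~\ref{rem:hess}).

\paragraph{Limits of implicit bias.}
Arjevani and Field observed a bias of SGD toward minima with at most one reversed neuron. For wide random targets, no efficient method has such a bias.

\begin{theorem}\label{thm:bias}
Assume LWE, and let an efficient learner return $t\in\{\pm1\}^k$, proposing $t_jh_j$ for $v_j$. Except with negligible probability, the number of reversed neurons satisfies
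\[
\bigl|\#\{j:t_j\ne\eps_j\}-k/2\bigr|\le\sqrt{2kmd\log k}.
\]
\end{theorem}

This holds even when the data determine the signs. Take $m=1$ and $k=\lceil Cd\log d\rceil$ with $C$ large. For $R\neq\emptyset$ we have $\Pr(\|X_R\|\le\nu)\le(e\nu^2)^{d/2}$. By a union bound, with high probability all these $X_R$ have at least inverse-polynomial norm, so polynomially many examples identify $\eps$.

\paragraph{Landscapes and over-parameterization.}
Later work describes how added neurons turn symmetric minima into saddles \cite{AF22}, organizes the minima for orthonormal targets by their number of reversed neurons \cite{HLS}, and constructs targets whose spurious minima survive at every width \cite{ZBGL}. Theorem~\ref{thm:width} concerns all polynomial-time algorithms, and random rather than structured targets.

\paragraph{Algorithms and hardness.}
Awasthi, Tang and Vijayaraghavan \cite{ATV} recover non-degenerate targets up to the signs of their neurons. They resolve the signs when the $v_j$ are linearly independent, and otherwise spend two extra neurons on the linear residual. Our upper bounds build on their method. Theorem~\ref{thm:width} shows that the residual cannot be removed efficiently.

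Existing lower bounds use worst-case data \cite{GKMR}, random weights with adversarial inputs \cite{DV}, or Gaussian inputs with specially constructed targets \cite{DKKZ,LZZ}, including perturbed constructions of depth three \cite{DSV}. Most of them exclude every efficient predictor, which is impossible here. To our knowledge, no earlier lower bound applies to two-layer networks in which both the inputs and the hidden weights are independent Gaussians.

\paragraph{Proof technique.}
We first show that an accurate student with few spare neurons yields a set $R$ for which $X_R$ is close to a set of large codimension. This step reads weights from changes of slope along lines, as in model extraction \cite{CJM}. We then show that such an $R$ is hard to find. The closest earlier result is due to Vafa and Vaikuntanathan \cite{VV}, who derive from lattice assumptions the hardness of finding a small signed sum of Gaussian vectors. The idea of hiding a lattice in apparently Gaussian vectors comes from that work and from continuous LWE \cite{BRST}. Pairing information loss with a second-preimage argument follows Micciancio and Peikert \cite{MP}. Our problem is planted and matrix-valued, and the solver may discard an adaptively chosen subspace and a low-rank matrix. This freedom determines the thresholds.

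\section{The method: from students to signs}\label{sec:method}

Norms of matrices and tensors are Frobenius norms unless marked otherwise. We write $\hh_j=h_j/\|h_j\|$. Implicit constants may depend on $K$ and $\delta$, and $d$ is always sufficiently large.

\subsection{What spare neurons can absorb}

\begin{exam}\label{ex:spare}
Suppose that a student contains the neurons $\phi(h_j\cdot x)$. It can add a linear map in three ways.
(1) One spare neuron $\phi(-h_j\cdot x)$ adds $ch_j^\top$ for any $c\in\R^m$.
(2) Two spare neurons $\phi(\pm z\cdot x)$ add any rank-one map $cz^\top$.
(3) With biases, one spare neuron suffices for a rank-one map, since $\phi(z\cdot x+\beta)-\beta\to z\cdot x$ in $L^2$ as $\beta\to\infty$.
\end{exam}

We will see that a student has essentially no other options. For $S\subset[k]$, let $\Pi_S$ be the orthogonal projection of $\R^d$ onto $\{h_j:j\in S\}^\perp$.

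\begin{defn}\label{def:bal}
Let $t\in\{\pm1\}^k$, $S\subset[k]$ and $\rho\in\Z_{\ge0}$, and put $R=\{j\notin S:t_j\ne\eps_j\}$. The triple $(t,S,\rho)$ is \emph{$r$-balanced} if $\|X_R\|\le k^2$ and $X_R\Pi_S$ is within distance $r$ of a matrix of rank at most $\rho$. We use two parameter regimes:
\begin{itemize}
\item[(i)] $\rho\le(1-\delta)m$, \ $|S|+\rho\le(1-\delta)d$, \ and $r=k^{-10/\delta^2}$;
\item[(ii)] $m=1$, \ $S=\emptyset$, \ $\rho=0$, \ and $r=(\log d)^{-7/8}$.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:reduce}
There is a polynomial-time procedure which, given a student and the $h_j$, returns a triple $(t,S,\rho)$. Outside a negligible set of targets, the following hold for all students.
\begin{enumerate}
\item If the student satisfies the bounds in Theorem~\ref{thm:width}(1), the triple is balanced in regime (i).
\item If it satisfies those in Theorem~\ref{thm:loss}(1), the triple is balanced in regime (ii).
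\end{enumerate}
\end{prop}

\subsection{Cancellation within clusters}

In models T and B, nearly parallel neurons may carry huge coefficients that cancel, so individual weights cannot be controlled. We control sums over clusters instead. Consider a function
\begin{equation}\label{eq:F}
F(x)=c_0+\sum_{i=1}^{n'}c_i\,\phi(u_i\cdot x+b_i),\qquad c_i\in\R^m,\quad n'\le3k,
\end{equation}
where each $\omega_i=(u_i,b_i)$ is a unit vector in $\R^{d+1}$. Given $0<\theta\le k^{-5}$, join $i$ and $l$ when $\min_\pm\|\omega_i\pm\omega_l\|<\theta$. The connected components are called \emph{clusters}. Fix a reference vector in each cluster, equal to $\pm\omega_l$ for one of its members. Every member then has a unique \emph{orientation} $o_i=\pm1$ for which $o_i\omega_i$ is within $3k\theta$ of the reference.

\begin{lemma}\label{lem:kink}
Suppose that $(\E\|F(x)\|^2)^{1/2}\le\theta^3$.
\begin{enumerate}
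\item If the reference vector of a cluster $I$ has zero bias, then $\|\sum_{i\in I}o_ic_iu_i^\top\|\le k^8\theta$.
\item There is a point $x_0$, lying on none of the hyperplanes, such that $\|DF(x_0)\|\le\theta$ and the sign of $o_i(u_i\cdot x_0+b_i)$ is constant on each cluster.
\end{enumerate}
\end{lemma}

Applied to $G-F_*$, the lemma expresses $X_R$ through the neurons that have the minority orientation in their cluster. In a cluster without a target neuron, each of these is matched by a second spare neuron. This is the origin of the factor $2$ in model T.

\section{The signs of a random target}\label{sec:lattice}

Let $\chi_N$ be the law of an $\cN(0,N)$ variable rounded to the nearest integer.

\begin{assume}
Let $q=q(N)\ge N$ be any polynomially bounded prime, and draw $s\sim\chi_N^{\otimes N}$. No polynomial-size circuit distinguishes, with non-negligible advantage, polynomially many samples $(\alpha,\alpha\cdot s+e\bmod q)$ from uniform samples. Here $\alpha$ is uniform in $\Z_q^N$ and $e\sim\chi_N$.
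\end{assume}

By \cite{Reg} and \cite[Lemma 2]{ACPS}, this holds if polynomial-size quantum circuits cannot approximate the shortest independent vectors problem within polynomial factors in the worst case. Set
\[
N=\lfloor d^{1/100}\rfloor,\qquad M=d-N,\qquad\lambda=(\log d)^{3/4},\qquad g_j=\sqrt d\,h_j .
\]

\begin{lemma}\label{lem:lift}
Assume LWE, and let $q=q(N)\ge d$ be a polynomially bounded prime. There is a joint law of vectors $g_1,\dots,g_k\in\R^d$ and an integer matrix $T=[-P\ \ I_M]\in\Z^{M\times d}$ with these properties.
\begin{enumerate}
\item The $g_j$ are computationally indistinguishable from independent standard Gaussian vectors.
\item Except with negligible probability, all entries of $P$ and of the $g_j$ are at most $N$ in absolute value, and there are $z_j\in\Z^M$ with
\begin{equation}\label{eq:lattice}
\|\lambda Tg_j-z_j\|_\infty\le3N^2/q,\qquad\|z_j\|_\infty\le N^4 .
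\end{equation}
\end{enumerate}
\end{lemma}

We call these vectors \emph{structured}, and we use them twice. If all the $g_j$ are structured, the labels reveal only $O(md\log k)$ bits about $\eps$. The set of reversed neurons must then resemble a random set.

\begin{prop}\label{prop:spread}
Assume LWE, let an efficient learner return $t\in\{\pm1\}^k$, and put $R_0=\{j:t_j\ne\eps_j\}$. Except with negligible probability,
\[
\bigl||R_0|-k/2\bigr|\le\sqrt{2kmd\log k}\qquad\text{and}\qquad\sum_{j\in R_0}a_ja_j^\top\succeq\tfrac k4I_m .
\]
\end{prop}

Next, hide about $md$ true Gaussian vectors among the structured ones. The learner cannot locate them, so it reverses many of them. Modulo the lattice, the structured terms of $X_R$ almost vanish, while the Gaussian terms are almost uniform and miss every small set.

\begin{prop}\label{prop:hard}
Assume LWE. In either regime of Definition~\ref{def:bal}, an efficient learner returns a balanced triple with negligible probability.
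\end{prop}

Theorem~\ref{thm:bias} is part of Proposition~\ref{prop:spread}. Composing a learner with the procedure of Proposition~\ref{prop:reduce} gives another efficient learner, so Proposition~\ref{prop:hard} implies Theorems~\ref{thm:width}(1) and~\ref{thm:loss}(1). The upper bounds are proved in Appendix~\ref{app:alg}.

\section{Conclusion}

The reversals that produce spurious minima for orthonormal targets become a barrier to every efficient algorithm for wide random targets. Spare neurons remove the barrier once they can represent a general linear map. Our lower bounds concern fitting to inverse-polynomial loss at a prescribed width; prediction by a wider network remains easy. We leave open the range $md<k<C_0md\log k$ and the factor of roughly $d$ in Theorem~\ref{thm:loss}. The behavior of SGD on the orthonormal target itself, where other efficient algorithms succeed, is not addressed by our argument.

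\appendix

\paragraph{A guide to the appendix.}
Appendix~\ref{app:reduce} proves the results of Section~\ref{sec:method} and uses no hardness assumption. Appendix~\ref{app:lwe} proves those of Section~\ref{sec:lattice}. Appendix~\ref{app:alg} gives the algorithms.

\section{From students to balanced triples}\label{app:reduce}

\subsection{Regularity of the target}

Except with negligible probability,
\begin{equation}\label{eq:reg}
\tfrac12\le\|h_j\|\le2,\qquad|\hh_j\cdot\hh_l|\le d^{-1/3}\ \ (j\ne l),\qquad
\sigma_{\min}(\hat H_S)\ge k^{-3/\delta}\ \ (1\le|S|\le(1-\delta)d),
\end{equation}
where $\hat H_S$ has rows $\hh_j$, $j\in S$. The first two bounds follow from Gaussian concentration. For the third, the distance from $h_j$ to the span of at most $(1-\delta)d$ other rows is below $\nu=k^{-2/\delta}$ with probability at most $(e\nu^2/\delta)^{\delta d/2}\le e^{d/2}k^{-2d}$. There are at most $k^{d+1}$ choices. If all these distances exceed $\nu$, then $\sigma_{\min}(\hat H_S)\ge\nu/(2\sqrt d)$. We assume \eqref{eq:reg} in the rest of this section.

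\subsection{Proof of Lemma~\ref{lem:kink}}

We use two facts about $x\sim\cN(0,I_d)$. First, a change of measure and Cauchy--Schwarz give
\begin{equation}\label{eq:shift}
\E\|F(x+z)\|\le e^{\|z\|^2/2}\,\theta^3 .
\end{equation}
Second, for every unit vector $(u,b)$ and $\ell>0$,
\begin{equation}\label{eq:anti}
\Pr(|u\cdot x+b|\le\ell)=O(\ell).
\end{equation}
Indeed, either $\|u\|\ge1/2$ or $|b|\ge\sqrt3/2$. In both cases the law of $u\cdot x+b$ has uniformly bounded density on $[-1/2,1/2]$.

(1) Let $(u,0)$ be the reference vector of $I$. Fix a unit vector $y$ with $u\cdot y\ge1/2$, so that $o_iu_i\cdot y\ge1/3$ for $i\in I$. Along the line $\xi\mapsto x+\xi y$, each neuron with $u_i\cdot y\neq0$ changes the slope of $F$ by $c_i|u_i\cdot y|$ at the point
\[
\xi_i=-(u_i\cdot x+b_i)/(u_i\cdot y).
\]
For $i\in I$ and $l\notin I$, the difference $\xi_i-\xi_l$ is affine in $x$. Its coefficient vector has norm at least $\operatorname{dist}(\omega_i,\R\omega_l)\ge\theta/2$. Put $\ell=\theta/k^3$. By \eqref{eq:anti}, all these differences exceed $\ell$ in absolute value with probability $1-O(1/k)$. By \eqref{eq:shift} and Markov's inequality, we can choose $x$ with this property such that also
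\[
|u\cdot x|\le2,\qquad\|x\|\le d,\qquad\int_{-10}^{10}\|F(x+\xi y)\|\,d\xi=O(\theta^3).
\]
Then $|\xi_i|\le9$ for $i\in I$.

If $F$ has constant slope $c$ on a subinterval of length $\ell$, the integral is at least $\|c\|\ell^2/4$. Hence $\|c\|=O(\theta^3/\ell^2)=O(k^6\theta)$. The set $\bigcup_{i\in I}[\xi_i-\ell,\xi_i+\ell]$ contains no $\xi_l$ with $l\notin I$, and each of its at most $3k$ components begins and ends with such a subinterval. Adding the changes of slope across the components gives
\[
\Bigl\|\sum_{i\in I}o_ic_i\,(u_i\cdot y)\Bigr\|=O(k^7\theta).
\]
Every unit vector $z=2(u+z/2)-2u$ is a bounded combination of two permitted vectors $y$. So $\sum_{i\in I}o_ic_iu_i^\top$ has operator norm $O(k^7\theta)$, and Frobenius norm $O(\sqrt d\,k^7\theta)\le k^8\theta$.

(2) By \eqref{eq:anti}, with probability $1-o(1)$ we have $\|x\|\le d$ and $|u_i\cdot x+b_i|>k^{-2}$ for all $i$. On this event the oriented signs agree within clusters, because $3k\theta(d+1)<k^{-2}$. Moreover, for each coordinate vector $e$,
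\[
DF(x)e=k^2\bigl(F(x+k^{-2}e)-F(x)\bigr).
\]
By \eqref{eq:shift}, some $x$ in this event has $\|DF(x)\|=O(dk^2\theta^3)\le\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:reduce}(1)}

Let $\theta=k^{-25/\delta^2}$ and write $F=G-F_*$ in the form \eqref{eq:F}, omitting zero neurons. The loss bound implies the hypothesis of Lemma~\ref{lem:kink}. The clusters do not depend on $\eps$, so they can be computed from $G$ and the $h_j$. By \eqref{eq:reg}, each contains at most one target neuron. For the cluster of target $j$ we take $(\hh_j,0)$ as reference.

In any cluster, let $Q_\pm$ be the sum of $o_ic_iu_i^\top$ over the \emph{student} neurons with $o_i=\pm1$. For the cluster of target $j$, Lemma~\ref{lem:kink}(1) gives
\begin{equation}\label{eq:cluster}
\|Q_++Q_--a_jh_j^\top\|\le k^8\theta .
\end{equation}
In particular, this cluster contains a student neuron. Let $t_j$ be the majority orientation of its student neurons, breaking ties arbitrarily. The others form its \emph{minority}.

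Let $\iota\in\{0,1\}$ indicate whether $h_j\cdot x_0>0$. The contribution of this cluster to $DF(x_0)$ is
\[
\iota Q_+-(1-\iota)Q_--\Bigl(\iota-\frac{1-\eps_j}2\Bigr)a_jh_j^\top .
\]
By \eqref{eq:cluster}, this is within $k^8\theta$ of
\begin{equation}\label{eq:contrib}
\frac{t_j-\eps_j}{2}\,a_jh_j^\top-t_jQ_{-t_j}.
\end{equation}
The first term is $-a_jv_j^\top$ if $t_j\ne\eps_j$, and zero otherwise. The second involves only the minority. In models F and T all biases vanish, so \eqref{eq:cluster} and \eqref{eq:contrib} also apply to clusters without a target, with $a_jh_j^\top$ replaced by zero.

Put $R_0=\{j:t_j\ne\eps_j\}$. Summing over clusters and using Lemma~\ref{lem:kink}(2), we obtain
\begin{equation}\label{eq:master}
\Bigl\|X_{R_0}-\sum_{i\in\mathcal I}c_i'u_i^\top\Bigr\|\le k^{10}\theta,\qquad c_i'\in\{0,\pm c_i\}.
\end{equation}
In models F and T, $\mathcal I$ is the union of all the minorities. In model B, it consists of the minorities of the target clusters and all student neurons outside those clusters.

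For any $S$, the set $R=R_0\setminus S$ satisfies $X_R\Pi_S=X_{R_0}\Pi_S$. Both $X_R$ and $X_{R_0}$ have norm at most $2k\sqrt m\le k^2$. It remains to choose $S$ and $\rho$.

\emph{Model B.} Each target cluster has a student neuron outside $\mathcal I$, so $|\mathcal I|\le n-k\le(1-\delta)\min(m,d)$. Take $S=\emptyset$ and $\rho=|\mathcal I|$.

\emph{Model T.} Let $S$ index the target clusters with nonempty minority, and let $\rho=|\mathcal I|-|S|$. A cluster with minority of size $\mu$ has at least $2\mu$ student neurons, and each of the $k-|S|$ remaining target clusters has at least one. Hence $n\ge2|\mathcal I|+k-|S|$, that is,
\[
|S|+2\rho\le n-k\le(1-\delta)\min(2m,d).
\]
This gives the inequalities of regime (i). Choose one minority neuron from each cluster in $S$, and let $\tilde\Pi$ project onto the orthogonal complement of their vectors $u_i$. By \eqref{eq:master}, $X_{R_0}\tilde\Pi$ is within $k^{10}\theta$ of a matrix of rank at most $\rho$.

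The matrix of the chosen vectors $o_iu_i$ is within $3k\sqrt d\,\theta$ of $\hat H_S$. By \eqref{eq:reg}, the two row spaces have equal dimension and $\|\Pi_S-\tilde\Pi\|_{\rm op}\le3k\sqrt d\,\theta k^{3/\delta}$. Thus the distance from $X_R\Pi_S$ to rank $\rho$ is at most $k^{11+3/\delta}\theta\le k^{-10/\delta^2}$.

\emph{Model F.} Take the same $S$, so that $|S|\le n-k\le(1-\delta)d$, and take $\rho=0$. All student coefficients are positive. Pair \eqref{eq:cluster} with the reference direction. This shows that the coefficients sum to at most $5$ in a target cluster, and to at most $2k^8\theta$ in any other cluster. So the minority term of a cluster $j\in S$ is within $15k\theta$ of a multiple of $\hh_j^\top$, and that of a cluster without a target has norm at most $2k^8\theta$. By \eqref{eq:master}, $\|X_R\Pi_S\|\le2k^{10}\theta\le k^{-10/\delta^2}$. \qed

\subsection{Proof of Proposition~\ref{prop:reduce}(2)}

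Write the student's rows as $w_i=r_iu_i$ with $r_i\geq 0$ and $\|u_i\|=1$. We have $\phi(z)=(z+|z|)/2$, and every even Hermite coefficient of $|z|$ is nonzero. Therefore
\begin{equation}\label{eq:hermite}
\cL=\frac18\Bigl\|\sum_iw_i-\sum_jv_j\Bigr\|^2+\sum_{\ell\text{ even}}\gamma_\ell\|\Theta_\ell\|^2,\qquad
\Theta_\ell=\sum_ir_iu_i^{\otimes\ell}-\sum_j\|h_j\|\,\hh_j^{\otimes\ell},
\end{equation}
with numerical constants $\gamma_\ell>0$. Let $\eta^2=1/(k\log^2k)\ge\cL$. Fix an even $p\ge9K$, so that $|\hh_j\cdot\hh_l|^p\le k^{-3}$ for $j\ne l$. Put $s_{ij}=u_i\cdot\hh_j$ and
\[
\alpha_j=\sum_ir_is_{ij}^p-\|h_j\|,\qquad\beta_j=\sum_is_{ij}^{p+1}w_i-h_j .
\]
Up to errors $O(k^{-2})$, these are the contractions of $\Theta_p$ with $\hh_j^{\otimes p}$ and of $\Theta_{p+2}$ with $\hh_j^{\otimes(p+1)}$. Both families of tensor powers have Gram matrices of operator norm at most $2$. Hence $\sum_j(\alpha_j^2+\|\beta_j\|^2)=O(\eta^2)$.

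Define $\pi(s)=\sgn s$ if $s^2\ge3/4$, and $\pi(s)=0$ otherwise. On $[-1,1]$ we have $|s^{p+1}-\pi(s)|\le C_p\,s^p(1-s^2)$. Also $\sum_ir_is_{ij}^p(1-s_{ij}^2)=\alpha_j-\beta_j\cdot\hh_j$. It follows that
\[
\sum_j\Bigl\|\sum_i\pi(s_{ij})w_i-h_j\Bigr\|^2=O(\eta^2).
\]
So every $j$ has an $i$ with $\pi(s_{ij})\ne0$. By \eqref{eq:reg}, every $i$ has at most one such $j$. Since $n=k$, this defines a bijection. Relabel the student neurons accordingly and set $t_j=\pi(s_{jj})$. Then $\sum_j\|w_j-t_jh_j\|^2=O(\eta^2)$. Cauchy--Schwarz and the first term of \eqref{eq:hermite} give
\[
2\|X_R\|=\Bigl\|\sum_jt_jh_j-\sum_jv_j\Bigr\|=O(\sqrt k\,\eta)=O(1/\log k),
\]
which is less than $(\log d)^{-7/8}$. \qed

\begin{rem}\label{rem:hess}
The derivative of $w\mapsto\|w\|^{-p-1}w^{\otimes(p+2)}$ at $v_j$ has singular values at least $1$. The images of unit vectors under the derivatives at distinct $v_j,v_l$ have inner product $O(k^{-3})$. So the term $\ell=p+2$ in \eqref{eq:hermite} gives $\cL(V+\Delta)\ge c\|\Delta\|^2$ for sufficiently small $\Delta$, where $c>0$ depends only on $K$.
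\end{rem}

\section{Hardness of finding a balanced triple}\label{app:lwe}

Given any vectors $g_j$, one can efficiently draw $A$ and $\eps$, set $v_j=\eps_jg_j/\sqrt d$, and run a learner on the resulting target with its running time capped. An efficiently testable event in this experiment may involve $\eps$. By Lemma~\ref{lem:lift}(1), its probability changes negligibly when Gaussian $g_j$ are replaced by structured ones.

\subsection{Proof of Lemma~\ref{lem:lift}}

Draw the entries of $P\in\Z^{M\times N}$ and of $e_j\in\Z^M$ from $\chi_N$, and draw $\alpha_j\in\Z_q^N$ uniformly. By LWE and a hybrid argument over the rows of $P$, the vectors
\[
\zeta_j=(\alpha_j,\;P\alpha_j+e_j)\in\Z_q^d
\]
are jointly indistinguishable from uniform. Let $\xi_j$ be uniform in $[0,1)^d$. Sample $g_j$ from $\cN(0,I_d)$ conditioned on
\[
\lambda g_j\equiv(\zeta_j+\xi_j)/q\pmod{\Z^d}.
\]
This requires only one-dimensional discrete Gaussian sampling.

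By Poisson summation, a $\cN(0,\lambda^2)$ variable reduced modulo $1$ has density
\begin{equation}\label{eq:smooth}
1+O(e^{-2\pi^2\lambda^2})=1+O(d^{-\omega(1)}).
\end{equation}
If the $\zeta_j$ are uniform, the $g_j$ are therefore within negligible total variation of independent standard Gaussians. This proves (1).

By Gaussian tail bounds, all entries of $P$, $e_j$ and $g_j$ are at most $N$ in absolute value, except with negligible probability. Since $T$ is integral and $T\zeta_j\equiv e_j\pmod q$, we have $\lambda Tg_j\equiv(e_j+T\xi_j)/q\pmod{\Z^M}$. The right side has entries at most $3N^2/q$, and $\|\lambda Tg_j\|_\infty\le2\lambda N^3$. This proves (2). \qed

\subsection{Proof of Proposition~\ref{prop:spread}}

Call a subset of $[k]$ \emph{bad} if it violates one of the two conclusions. First let $U$ be a uniform subset, independent of $A$. By Hoeffding's inequality, it violates the first with probability at most $2k^{-4md}$. The vectors $\sqrt2\,\mathbf 1_{j\in U}a_j$ are independent, isotropic and $O(1)$-subgaussian. By \cite[Theorem 5.39]{Ver}, their matrix has least singular value at least $\sqrt k-C\sqrt m-u$ with probability at least $1-2e^{-cu^2}$. As $m=o(k)$, we get
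\[
\Pr_{A,U}(U\text{ is bad})\le2k^{-4md}+2e^{-c'k}
\]
for an absolute constant $c'>0$.

Now run the learner with structured $g_j$ satisfying Lemma~\ref{lem:lift}(2). The target is
\[
F_*(x)=\frac12\sum_ja_j|h_j\cdot x|+\frac{Yx}{2\sqrt d},\qquad Y=\sum_j\eps_ja_jg_j^\top,
\]
so the labels depend on $\eps$ only through $Y$. Write $Y=[Y'\ Y'']$, where $Y'$ has $N$ columns. Define the \emph{digest} of $\eps$ to be the integer matrix $Z=\sum_j\eps_ja_jz_j^\top$, together with $Y'$ rounded to multiples of $1/q$. The number of possible digests is at most
\[
(3kN^4)^{mM}(3kNq)^{mN}\le k^{2md}.
\]
By \eqref{eq:lattice}, $\lambda(Y''-Y'P^\top)$ differs from $Z$ by at most $3kN^2/q$ in each entry. So the digest and $P$ determine $Y$ to within $4kN^2/q$ in each entry.

Answer the queries using this approximation of $Y$. There are polynomially many queries, each with $\|x\|\le d$, and $\tau\ge d^{-K}$. The experiment therefore changes by at most $d^{O(1)}/q$ in total variation, with an exponent independent of $q$.

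In the modified experiment, fix $P$, the $g_j$, $A$, the learner's coins and the label noise. The output $t$ is then a function of the digest and takes at most $k^{2md}$ values. For each fixed $t$, the set $\{j:t_j\ne\eps_j\}$ is uniform. A union bound, averaged over the fixed variables, gives
\[
\Pr(R_0\text{ is bad})\le k^{2md}\bigl(2k^{-4md}+2e^{-c'k}\bigr).
\]
This is negligible if $C_0\ge4/c'$ in \eqref{eq:range}. Badness is efficiently testable, so for Gaussian targets its probability is at most $d^{O(1)}/q$ plus a negligible term. Since $q$ may be an arbitrarily large polynomial, this probability is negligible. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\paragraph{Step 1: a random set of test neurons.}
Let $J$ contain each index independently with probability $md/k$. Let $\mathcal E$ be the event that the returned triple is balanced in the given regime, that $|J|\le2md$, and that
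\begin{equation}\label{eq:span}
\sum_{j\in R\cap J}a_ja_j^\top\succeq I_m .
\end{equation}
For a Gaussian target, $J$ is independent of the whole run. In either regime $|S|\le d$, so Proposition~\ref{prop:spread} gives, except with negligible probability,
\[
\sum_{j\in R}a_ja_j^\top\succeq(k/4-md)I_m\succeq(k/8)I_m .
\]
The sum in \eqref{eq:span} then has conditional mean at least $(md/8)I_m$, and its terms have norm $m$. By the matrix Chernoff bound \cite[Theorem 1.1]{Tro}, it is at least $(md/16)I_m$ except with probability $me^{-d/64}$. Also $\Pr(|J|>2md)\le e^{-md/3}$. It therefore suffices to show that $\Pr(\mathcal E)$ is negligible.

The event $\mathcal E$ is efficiently testable, using a singular value decomposition. So we may take $g_j$ structured for $j\notin J$ and independent standard Gaussian for $j\in J$. Choose $q\ge\max(d,3kN^2/r)$. Fix $J$ with $|J|\le 2md$, and fix $A$, $\eps$, $T$ and structured vectors satisfying Lemma~\ref{lem:lift}(2).

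\paragraph{Step 2: a net for the balanced matrices.}
Fix $S$, $\rho$ and the vectors $g_j$, $j\in S$. Let $d'\ge d-|S|$ be the rank of $\Pi_S$. Work in an orthonormal basis adapted to $\Pi_S$. If the triple is balanced, $X_R$ is within $r$ of a matrix $[Z_1\ Z_2]$ with entries at most $2k^2$, where $Z_2$ is $m\times d'$ and has rank at most $\rho$.

Choose a basis of maximal volume among the rows of $Z_2$. By Cramer's rule, every row of $Z_2$ is a combination of at most $\rho$ fixed rows with coefficients in $[-1,1]$. After one of at most $2^m$ choices of $\rho$ rows, the matrix is thus described by
\[
D=m(d-d')+\rho d'+(m-\rho)\rho=md-(m-\rho)(d'-\rho)
\]
parameters, each at most $2k^2$ in absolute value. Rounding them to multiples of $r/k^5$ moves the matrix by at most $r$. Hence
\[
X_R=Z+E,\qquad\|E\|\le2r,\qquad Z\in\mathcal Z,\qquad|\mathcal Z|\le2^m(k^8/r)^D,
\]
where $\mathcal Z$ depends only on $S$, $\rho$ and $(g_j)_{j\in S}$. In regime (i), $D\le(1-\delta^2)md$. In regime (ii), $D=0$.

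\paragraph{Step 3: reduction modulo the lattice.}
Put $R'=R\cap J$ and
\[
\Xi_{R'}=\lambda\sum_{j\in R'}\eps_ja_j(Tg_j)^\top\in\R^{m\times M}.
\]
By \eqref{eq:lattice} and the choice of $q$, the matrix $\lambda\sqrt d\,X_RT^\top-\Xi_{R'}$ is entrywise within $r$ of an integer matrix. Write $E=[E'\ E'']$ with $E'$ having $N$ columns, so that $ET^\top=E''-E'P^\top$. Round $E'$ to a matrix $E_0'$ with entries in $(r/d^2)\Z$. There are at most $(5d^2)^{mN}$ possibilities for $E_0'$, and rounding changes each entry of $\lambda\sqrt d\,E'P^\top$ by at most $r$.

Modulo $\Z^{m\times M}$, the matrix $\Xi_{R'}$ therefore lies within distance
\[
2\lambda r\sqrt d+2r\sqrt{mM}\le4\lambda r\sqrt{md}
\]
of one of the centers $\lambda\sqrt d\,(ZT^\top-E_0'P^\top)$. A ball of this radius in dimension $mM$ has volume at most $(20\lambda r)^{mM}$.

\paragraph{Step 4: the union bound.}
Fix $S$, $\rho$ and a set $R'\subset J\setminus S$ with $\sum_{j\in R'}a_ja_j^\top\succeq I_m$. Condition on all the $g_j$ except for the last $M$ coordinates of those with $j\in R'$. This fixes the centers. The columns of $\Xi_{R'}$ are now independent Gaussians with covariance at least $\lambda^2I_m$. So $\Xi_{R'}$ is the sum of a matrix with independent $\cN(0,\lambda^2)$ entries and an independent matrix. By \eqref{eq:smooth}, its density on the torus is at most $2$.

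There are at most $4^{md}$ sets $R'$. If $n_0$ is the number of permitted pairs $(S,\rho)$, we conclude that
\[
\Pr(\mathcal E)\le2n_0\,4^{md}\,2^m(k^8/r)^{D_*}(5d^2)^{mN}(20\lambda r)^{mM},
\]
where $D_*=(1-\delta^2)md$ in regime (i) and $D_*=0$ in regime (ii). In regime (i), $n_0\le mk^d$, and the base-$k$ logarithm of the bound is at most
\[
d+8md+\frac{10}{\delta^2}\bigl((1-\delta^2)md-mM\bigr)+o(md)\le-md+o(md).
\]
In regime (ii), $n_0=m=1$ and $\lambda r=(\log d)^{-1/8}\to0$, so the bound is at most $2^{-d}$. Both bounds are negligible. \qed

\section{The algorithms}\label{app:alg}

\subsection{Recovery up to sign}

This step follows \cite{ATV}. Assume the first two bounds in \eqref{eq:reg}, and fix an even $p\ge9K$. Hermite coefficients of fixed order can be estimated to any inverse-polynomial accuracy by averaging over noisy Gaussian examples. Up to a known constant, the coefficient of order $3p$ of the first output is
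\[
\sum_ja_{1j}\|v_j\|\,(\hh_j^{\otimes p})^{\otimes3}.
\]
By \cite[Theorem 2.3]{BCMV}, the rank-one terms of an order-three tensor can be recovered efficiently to accuracy $\xi$ from entries of accuracy $\xi/\mathrm{poly}$. The hypotheses are that the factors are bounded, two factor matrices are well conditioned, and the third factors are pairwise separated. They hold here, since the Gram matrix of the $\hh_j^{\otimes p}$ is $I+O(k^{-2})$.

We thus obtain, in time $\mathrm{poly}(d,1/\xi)$ and with probability at least $0.99$, vectors $\tilde h_j$ within $\xi$ of $\pm v_j$. Contracting the order-$p$ coefficient of each output with $\tilde h_j^{\otimes p}$ and taking signs recovers $A$. The first-order coefficient gives a matrix $\tilde B$ within $\xi$ of $AV$. The function
\[
\tilde F(x)=\tfrac12\sum_ja_j|\tilde h_j\cdot x|+\tfrac12\tilde Bx
\]
is within $O(k\sqrt m\,\xi)$ of $F_*$ in $L^2$. Below, $\xi$ is a sufficiently small inverse polynomial in $d$ and $1/\gamma$.

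\subsection{Proof of Theorem~\ref{thm:width}(2)}

We have $\tilde F(x)=\sum_ja_j\phi(\tilde h_j\cdot x)+\Delta x$ for a known $m\times d$ matrix $\Delta$. In model B, Example~\ref{ex:spare}(3) represents $\Delta$ to any required accuracy with $\min(m,d)$ neurons. In model T, Example~\ref{ex:spare}(2) represents it with $2m$ neurons. Alternatively, with high probability the $\tilde h_j$ span $\R^d$, and applying Example~\ref{ex:spare}(1) to a basis among them uses $d$ neurons.

In model F, put $\tilde b=\tilde B^\top$. The polytope
\[
\mathcal P=\Bigl\{t\in[-1,1]^k:\Bigl\|\sum_jt_j\tilde h_j-\tilde b\Bigr\|_\infty\le(k+1)\xi\Bigr\}
\]
contains the true signs. Find $t^0\in\mathcal P$, and then a vertex $t$ of $\{t\in[-1,1]^k:\sum_j(t_j-t_j^0)\tilde h_j=0\}$. At most $d$ coordinates of $t$ differ from $\pm1$. Use the nonzero vectors among $\frac{1+t_j}2\tilde h_j$ and $-\frac{1-t_j}2\tilde h_j$ as student weights. There are at most $k+d$ of them, and the student is within $O(k\sqrt d\,\xi)$ of $\tilde F$. \qed

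\subsection{Proof of Theorem~\ref{thm:loss}(2)}

Let $s_j(x)=\sgn(\tilde h_j\cdot x)$, regarded as a unit vector in $L^2$. The Gram matrix of the $s_j$ is explicit. Minimize the convex function $\|\sum_jt_js_j\|_{L^2}^2$ over $\mathcal P$, obtaining $t^0$. Since $\E_V\|\sum_j\sgn(v_j\cdot x)\|_{L^2}^2=k$, Markov's inequality shows that the minimum is $O(k)$ outside an additional event of probability $0.01$.

Given vectors $y_j$ of norm at most $1$ and $t^0\in[-1,1]^k$, the Gram--Schmidt walk \cite{BDGL} efficiently samples $t\in\{\pm1\}^k$ such that $\sum_j(t_j-t_j^0)y_j$ is $O(1)$-subgaussian. Apply it to $y_j=(\tilde h_j,s_j)/3$. The two components lie in spaces of dimension $d$ and at most $k$. Hence, with probability at least $0.99$,
\[
\Bigl\|\tilde b-\sum_jt_j\tilde h_j\Bigr\|^2=O(d),\qquad\Bigl\|\sum_jt_js_j\Bigr\|_{L^2}^2=O(k).
\]
Distribute the linear residual evenly among the neurons:
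\[
w_j=t_j\tilde h_j+z,\qquad z=\frac1k\Bigl(\tilde b-\sum_jt_j\tilde h_j\Bigr),\qquad\|z\|=O(\sqrt d/k).
\]
For $V=I$ and $t=-\mathbf 1$, this formula gives $-I+\frac2k\mathbf 1\mathbf 1^\top$, the leading part of the type A minimum of \cite{AF}.

The odd parts of $G$ and $\tilde F$ now agree. Expanding the absolute values in their even parts gives
\[
|G(x)-\tilde F(x)|\le|z\cdot x|\Bigl(\tfrac12\Bigl|\sum_jt_js_j(x)\Bigr|+\#\{j:|\tilde h_j\cdot x|\le|z\cdot x|\}\Bigr).
\]
Put $\kappa=\|z\|\log k$. The event $|z\cdot x|>\kappa$ contributes negligibly to the squared error. Each variable $\tilde h_j\cdot x$, and each pair of them, has bounded density. So $\#\{j:|\tilde h_j\cdot x|\le\kappa\}$ has second moment $O(k\kappa+k^2\kappa^2)=O(d\log^2k)$. By \eqref{eq:range},
\[
\E|G-\tilde F|^2=O\bigl(\kappa^2(k+d\log^2k)\bigr)+d^{-\omega(1)}=O(d\log^3k/k).
\]
Together with the bound on $\tilde F-F_*$, this proves the theorem. \qed

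\end{document}
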